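\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}

\title{Observation Tables for Random Nondeterministic Automata:\\The Exact Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A two-step learner for residual automata starts by building a table for the minimal DFA of the target language or of its reversal. We determine the size of both DFAs when the target is given by a random NFA with $n$ states, $k$ letters, and on average $r\neq1$ transitions per state and letter. Let $\rho<1$ solve $\rho\exp(-\rho)=r\exp(-r)$, and let $\gamma=\log k/\log(1/\rho)$. Unless the language degenerates, the DFA for the reversal has $n^{\gamma+o(1)}$ states whereas, for non-integral $\gamma$, the DFA for the language itself has $n^{\lfloor\gamma\rfloor+o(1)}$ states. Thus the cost of determinization passes through infinitely many phase transitions on either side of $r=1$, and reversal costs an additional power of $n$.\\
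{\bf Keywords:} Grammatical inference, random automata, state complexity, reversal
\end{abstract}

\section{Introduction}
The cost of learning a regular language $L$ with an {\em observation table} is usually expressed in terms of the {\em index} $I_L$, the number of states of the minimal deterministic automaton (DFA) for $L$. This holds for Angluin's $L^*$ \cite{angluin}. It also holds for $NL^*$ by Bollig et al.\ \cite{bollig}, although $NL^*$ returns a nondeterministic automaton (NFA), namely the canonical {\em residual finite-state automaton (RFSA)} of Denis et al.\ \cite{denis}.

Kasprzik \cite{kasprzik} proposes two further learners for RFSAs. One first infers the minimal DFA for $L$, the other the minimal DFA for the reversal $\overline{L}$, and both then modify the resulting table. She also notes that worst-case bounds and experiments disagree on whether such a detour pays. If $L$ has an NFA with $n$ states, the worst case only tells us that $I_L$ and $I_{\overline{L}}$ are at most $2^n$. To judge the detour, and to choose its direction, we need to know how large they typically are.

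We answer this question for random NFAs with a constant transition density $r$, the benchmark introduced by Tabakov and Vardi \cite{tv}, in the version where transitions are drawn independently. For $r\neq1$ both indices are governed by one explicit number $\gamma$, but in different ways. The exponent of $I_{\overline{L}}$ is $\gamma$ and varies continuously with $r$. The exponent of $I_L$ is $\gamma$ {\em rounded down}: as $r$ approaches $1$ from either side, the minimal DFA is first essentially linear, then quadratic, then cubic, and so on, with a sharp threshold for each degree. Earlier work on determinizing random automata gives an upper bound for dense NFAs \cite{baburin} and lower bounds for automata derived from random DFAs \cite{carayol,felice}. We compare our result to these in Subsection \ref{comp}.

\section{Basic notions and definitions}\label{prels}
For a word $w=w_1\cdots w_t$ let $w_{\leq i}=w_1\cdots w_i$ and $w_{>i}=w_{i+1}\cdots w_t$. Logarithms are natural.

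\begin{definition}
Let $L\subseteq\Sigma^*$. The {\em row}, or {\em residual language}, of $u\in\Sigma^*$ is $u^{-1}L=\{v\mid uv\in L\}$, and the {\em column} of $v\in\Sigma^*$ is $\{u\mid uv\in L\}$. The number of distinct rows is $I_L$, and the number of distinct columns is $I_{\overline{L}}$.
\end{definition}

\begin{definition}
Fix an alphabet $\Sigma$ with $k\geq2$ letters and constants $r>0$, $r\neq1$, and $0<f\leq1$. The {\em random NFA} $(\Sigma,Q,\{1\},F,\delta)$ has the states $Q=\{1,\ldots,n\}$ and the start state $1$. Each of the $kn^2$ possible transitions is present with probability $r/n$ and each state is final with probability $f$, all independently. From now on $L$ is the language of this NFA.
\end{definition}
Asymptotics refer to $n\to\infty$, and {\em w.h.p.} means with probability $1-o(1)$. A random quantity is at most $n^{a+o(1)}$ w.h.p.\ if for every fixed $\eta>0$ it is at most $n^{a+\eta}$ w.h.p. Lower bounds and other probabilities are read in the same way.

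\begin{definition}
A {\em path labeled by $w$} is a sequence of states $x_0,\ldots,x_{|w|}$ with $x_i\in\delta(x_{i-1},w_i)$. States may repeat. The path {\em visits} the pairs $(x_i,i)$. Paths with the same label are {\em disjoint} if they visit no common pair, and a {\em cut} for a set of such paths is a set of pairs of which each path visits at least one.
\end{definition}
If $\mathcal{P}$ consists of all paths labeled by $w$ that avoid some given pairs, then by Menger's theorem the maximal number of disjoint paths in $\mathcal{P}$ equals the minimal size of a cut for $\mathcal{P}$.

\begin{definition}
In the {\em Poisson tree} every node has, for every letter, an independent $\mathrm{Poisson}(r)$ number of children. Let $Z_u$ be the number of nodes reached from the root by the word $u$.
\end{definition}
Along a fixed word these numbers form a branching process $Z_0,Z_1,\ldots$ with generating function $g(x)=\exp(r(x-1))$ (see \cite{athreya}). Its extinction probability $q$ is the least fixed point of $g$, and $q=1$ for $r<1$. We put
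\[\rho:=rq=g'(q)<1,\qquad\gamma:=\frac{\log k}{\log(1/\rho)}.\]
Then $\rho\exp(-\rho)=r\exp(-r)$, and $k\rho^j>1$ iff $j<\gamma$. The iterates $g^{j}(0)$ increase to $q$, so the chain rule gives
\begin{equation}\label{pi}
\pi_t:=\Pr[Z_t=1]=\prod_{0\leq j<t}g'(g^{j}(0))\leq\rho^t\qquad\text{and}\qquad\pi_t^{1/t}\to\rho.
\end{equation}

We will explore the NFA by revealing sets $\delta(x,a)$ one at a time. A state is {\em unopened} if nothing is known about its outgoing transitions or its finality. An exploration from unopened states can be coupled w.h.p.\ with the same exploration of independent Poisson trees, as long as $O(n^{1/3})$ states are seen altogether. Indeed, the law of $|\delta(x,a)|$ is within $O(1/n)$ of the Poisson law in total variation, and $\delta(x,a)$ contains a state seen before with probability $O(n^{-2/3})$. We call this {\em the coupling}.

\section{The rows and columns of a random NFA}\label{main}
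\subsection{A staircase of exponents}
Let $\theta<1$ be the probability that $Z_u=1$ for infinitely many words $u$.

\begin{theorem}\label{result}
We have $\theta>0$ iff $\gamma>1$. With probability $1-\theta-o(1)$ both $I_L$ and $I_{\overline{L}}$ are $n^{o(1)}$. With probability $\theta-o(1)$,
\[I_{\overline{L}}=n^{\gamma+o(1)}\qquad\text{and}\qquad n^{\lceil\gamma\rceil-1-o(1)}\leq I_L\leq n^{\lfloor\gamma\rfloor+o(1)}.\]
In the latter case $I_L=n^{\lfloor\gamma\rfloor+o(1)}$ whenever $\gamma$ is not an integer.
\end{theorem}
We call the first case {\em degenerate}. It occurs, for example, when no transition leaves the start state. The exponent of $I_L$ jumps where $\rho=k^{-1/j}$ for an integer $j\geq1$, see Figure \ref{stairs}.

\begin{figure}[ht]
\centering
$\begin{array}{c|c|c}
\text{exponent of }I_L&r<1&r>1\\\hline
0&r\leq0.5&1.756\leq r\\
1&0.5<r<0.707&1.364<r<1.756\\
2&0.707<r<0.794&1.239<r<1.364\\
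3&0.794<r<0.841&1.178<r<1.239
\end{array}$
\caption{The first steps for two letters (thresholds rounded)}\label{stairs}
\end{figure}

The following picture guides the proof. A token placed on a state can die, multiply out of control, or stay essentially single. Only the last outcome makes acceptance depend on what is read later, and it has probability about $\rho$ per letter. With $k$ letters to choose from we can steer $j$ tokens at once iff $k\rho^j>1$. In that case we can move them almost anywhere, which gives $n^j$ rows. A column, on the other hand, concerns tokens on all $n$ states. Their fates are decided after $\log n/\log(1/\rho)$ letters, and there are $n^\gamma$ words of that length. The difficulty is that we must control all words, although they share only $O(n)$ transitions.

\subsection{Thin paths}
Let $h:=\lceil(\log\log n)^2\rceil$, $b:=\lceil\log^2n\rceil$, and $B:=\lceil\log^3n\rceil$.

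\begin{definition}
A state $x$ {\em explodes on} $z\in\Sigma^h$ if $r>1$ and $\bigcup_{i\leq h}\delta(x,z_{\leq i})$ has more than $B$ elements. A path $x_0,\ldots,x_t$ labeled by $w$ is {\em thin} if no $x_i$ with $i\leq t-h$ explodes on $w_{i+1}\cdots w_{i+h}$.
\end{definition}
Segments of thin paths are thin, and for $r<1$ all paths are thin.

\begin{lemma}\label{cost}
Condition on any information about the transitions leaving a set $V$ of $o(n)$ states, and on the presence of some further transitions. Let $x_1,\ldots,x_N\notin V$ be distinct, $N\leq B$, and $z^1,\ldots,z^N\in\Sigma^h$. The probability that no $x_i$ explodes on $z^i$ is at most $(q+o(1))^N$.
\end{lemma}
\begin{proof}
We may assume $r>1$. The further transitions only favor explosion, so we drop that condition. For $i=1,\ldots,N$ explore from $x_i$ along $z^i$. Retain only successors outside $V\cup\{x_1,\ldots,x_N\}$ that have never been retained before, and stop when $B$ states have been retained for this $i$. Only $o(n)$ states are ever excluded. Hence, whatever happened earlier, the $i$-th exploration dominates a branching process with offspring law $\mathrm{Bin}(n-o(n),r/n)$ until it stops. With probability arbitrarily close to $1-q$ this process reaches a large constant size in bounded time and then, by Chernoff's bound, grows geometrically. As $h/\log B\to\infty$, the state $x_i$ explodes with conditional probability at least $1-q-o(1)$.
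\end{proof}

\begin{lemma}\label{persist}
W.h.p., whenever $x$ explodes on $z$ we have $\delta(x,zv)\cap F\neq\emptyset$ for all $v\in\Sigma^*$.
\end{lemma}
\begin{proof}
By induction on $|v|$ it suffices to show the following for all $x$ and all $z,z'\in\Sigma^h$: if $x$ explodes on $z$ then $\delta(x,zz'_{\leq i})$ meets $F$ for $0\leq i\leq h$, and some state in $\delta(x,z)$ explodes on $z'$.

Fix $x,z,z'$. Reveal the sets $\delta(x,z_{\leq i})$ in order until one of them contains $b$ states not seen before. This happens if $x$ explodes, since $(h+1)b<B$. Keep $b$ of these unopened states. Under the next letter of $zz'$ they have a binomial number of successors not yet opened or kept, with mean $(r-o(1))b$. So with probability $1-\exp(-\Omega(b))$ we can keep $b$ unopened states at every further step of $zz'$, and each of these sets contains a final state. By Lemma \ref{cost}, applied at the end of $z$, one of the states kept there explodes on $z'$ with probability $1-\exp(-\Omega(b))$. A union bound over the $nk^{2h}$ triples completes the proof.
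\end{proof}

We regard sets of transitions as directed multigraphs. Connectivity and cycles refer to the underlying undirected multigraph unless stated otherwise. The next lemma follows the encoding of walks by Broder and Shamir \cite{broder}, in the tangle-free form used by Bordenave \cite{bordenave}.

\begin{definition}
Fix a small constant $\beta>0$. A graph is {\em untangled} if each connected subgraph with at most $3\beta\log n$ edges has at most one cycle. The {\em shape} of a tuple of paths records which of their states and which of their transitions coincide, but neither names of states nor letters.
\end{definition}

\begin{lemma}\label{shapes}
W.h.p.\ the NFA is untangled. For fixed $J$ and $t=O(\log n)$ there are $(\log n)^{O(c+1)}$ shapes of $J$-tuples of paths of length $t$ whose union is untangled and has $c$ independent cycles.
\end{lemma}
\begin{proof}
A minimal connected graph with two cycles and $e$ edges is a simple path on $e-1$ vertices with one more edge at each end. The expected number of these is at most $e^2n^{e-1}(2kr/n)^e$. The sum over $e\leq3\beta\log n$ is $o(1)$ for small $\beta$.

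In an untangled graph at most two directed walks of a given length $\leq\beta\log n$ join two given vertices. To see this, note that the union of three such walks has at most one cycle. If it has a directed cycle, all its other edges are bridges, and a walk is determined by its ends and its length. Otherwise the walks are simple paths, and there are at most two.

Now traverse the $J$ paths in order. A step takes a new edge to a new vertex, a new edge to an old vertex, or an old edge. There are at most $c+J$ steps of the second kind, since each closes a cycle or joins two components. Every maximal run of old edges follows such a step or begins a path. The shape is determined by the starting vertices, the positions and targets of the steps of the second kind, and the runs. A run splits into $O(1)$ pieces of length at most $\beta\log n$, each given by its length, its last vertex, and one bit. These are $O(c+1)$ items with $O(\log n)$ values each.
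\end{proof}

\begin{definition}
A {\em $J$-system} is a $J$-tuple of thin paths with a common label whose union is untangled. We write $e$ for the number of transitions in the union and $e+\chi$ for the number of states. A system is a {\em bundle} if its paths are in distinct states at each time $i\geq1$.
\end{definition}

\begin{lemma}\label{count}
Fix $J$ and $\lambda<1$, and let $t=O(\log n)$. Count either the $J$-systems with one given label of length $t$, assuming $\lambda>\rho$, or all $J$-bundles with labels of length $t$, assuming $\lambda>k^{1/J}\rho$. In both cases the expected number is
\begin{itemize}
\item[(a)] $o(1)$ for those with $\chi<0$, and for those with $\chi=0$ and $e\geq h^2$,
\item[(b)] at most $n^{o(1)}(n\lambda^t)^\chi$ for those with a given $\chi\geq0$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix a shape and a label. All but at most $Jh$ states of the union occur at a time $\leq t-h$ and must not explode there. By Lemma \ref{cost} the expected number of realizations is at most
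\[n^{e+\chi}(r/n)^e(q+o(1))^{e+\chi-Jh}.\]
The shape of a bundle admits at most $k^{e/J}$ labels. Indeed, link two positions of the label if some edge is used at both. The label is constant on each of the resulting classes, different classes use different edges, and each class uses at least $J$ edges.

The union has at most $J$ components, so $\chi\leq J$ and $c\leq J+|\chi|$. By Lemma \ref{shapes}, in both cases the expected number for given $\chi$ and $e$ is at most
\[\exp(O(h))\,(\log n)^{O(|\chi|)}\,n^\chi\lambda^e.\]
Summation gives (a). For (b), at least $\chi$ components are trees. Each of these contains a path with $t$ distinct edges, so $e\geq\chi t$.
\end{proof}

\begin{lemma}\label{cuts}
Fix $K>1/\log(1/\rho)$ and let $T=\lceil K\log n\rceil$. W.h.p., for all $w\in\Sigma^T$,
\begin{itemize}
\item[(a)] there are at most $n^{o(1)}$ thin paths labeled by $w$,
\item[(b)] these paths have a cut $C_w$ of size $o(\log n)$.
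\end{itemize}
\end{lemma}
\begin{proof}
We work on the event that the NFA is untangled. Choose $\lambda\in(\rho,1)$ with $n\lambda^T=n^{-\Omega(1)}$. By Lemma \ref{count}, for each fixed $J$ the $J$-th moment of the number of thin paths labeled by $w$, restricted to this event, is at most $n^{o(1)}$. So the probability that some $w$ has more than $n^\eta$ of them is at most $k^Tn^{-\eta J+o(1)}$. Taking $J$ large proves (a).

For (b) choose $J$ with $k^{1/J}\rho<\lambda$. Call a path of length $T$ {\em winding} if it uses fewer than $h^2$ distinct transitions. By Lemma \ref{count}, w.h.p.\ all paths in all $J$-bundles of length $T$ are winding.

The graph of a winding path has a single cycle, which is directed. An edge that is used twice, or between two steps on the cycle, lies on a closed directed walk and hence on the cycle. So the steps $h^2+1,\ldots,T-h^2$ all run around the cycle. Their label $y$ has a period less than $h^2$, which leaves at most $k^{h^2}$ possibilities for $y$.

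Call a simple directed cycle $x_0,\ldots,x_m=x_0$ with $m<h^2$ a {\em $y$-cycle} if it is labeled by $y_{\leq m}$ and no $x_i$ with $i<m$ explodes on $y_{i+1}\cdots y_{i+h}$. By Lemma \ref{cost} the probability that there are $h^2$ vertex-disjoint $y$-cycles is at most
\[\Big(\sum_{m\geq1}\lambda^m\Big)^{h^2}\Big/(h^2)!=o(k^{-h^2}).\]
In an untangled graph two such cycles that meet have the same states. So w.h.p., for every possible $y$, the $y$-cycles cover fewer than $h^4$ states. For each $w$ these states, taken at time $h^2$, form a cut for the thin winding paths. Among the thin paths avoiding this cut there are no $J$ disjoint ones, so by Menger's theorem fewer than $J$ more pairs suffice. Finally, $h^4+J=o(\log n)$.
\end{proof}

\subsection{The upper bounds}
\begin{lemma}\label{upcol}
W.h.p.\ $I_{\overline{L}}\leq n^{\gamma+o(1)}$.
\end{lemma}
\begin{proof}
The column of $v$ is determined by $Y_v:=\{p\in Q\mid\delta(p,v)\cap F\neq\emptyset\}$. Take $K$ and $T$ as in Lemma \ref{cuts}, and let $v=wv'$ with $|w|=T$. By Lemma \ref{persist}, $Y_v$ contains every state that starts a path labeled by $w$ which is not thin. It is therefore the union of this set of states and of the sets $\{p\mid x\in\delta(p,w_{\leq i})\}$ for those $(x,i)\in C_w$ with $x\in Y_{w_{>i}v'}$. Given $w$ this leaves $2^{|C_w|}=n^{o(1)}$ possibilities. Including the words shorter than $T$ we get at most $k^Tn^{o(1)}=n^{K\log k+o(1)}$ columns. Now let $K$ decrease to $1/\log(1/\rho)$.
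\end{proof}

\begin{lemma}\label{uprow}
If $\gamma>1$ then w.h.p.\ $I_L\leq n^{\lfloor\gamma\rfloor+o(1)}$.
\end{lemma}
\begin{proof}
Let $d=\lfloor\gamma\rfloor$. As $k\rho^{d+1}<1$ we can choose $\lambda$ with $k^{1/(d+1)}\rho<\lambda<1$. Let $T=\lceil\log n/\log(1/\lambda)\rceil$, so that $n\lambda^T\leq1$ and Lemma \ref{cuts} applies. We assume that the NFA is untangled and count the sets $X=\delta(1,u)$ with $u^{-1}L\neq\Sigma^*$. By Lemma \ref{persist} all paths from $1$ labeled by such a word $u$ are thin.

For $u=u'w$ with $|w|=\tau$ let $\mathcal{P}_\tau$ be the set of paths labeled by $w$ that start in $\delta(1,u')$. These paths are thin. If $C$ is a cut for $\mathcal{P}_\tau$ from which the pairs not visited by any of its paths have been removed, then
\begin{equation}\label{fromcut}
X=\bigcup_{(x,i)\in C}\delta(x,w_{>i}).
\end{equation}
Let $\tau$ be minimal such that $\mathcal{P}_\tau$ has a cut $C$ of size at most $d$. It exists because $\{(1,0)\}$ is a cut for $\mathcal{P}_{|u|}$. There are three cases.
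\begin{itemize}
\item $\tau=0$. Then $|X|\leq d$, and there are $O(n^d)$ such sets.
\item $\tau>T$. By Menger's theorem the suffix $w$ of $u$ of length $T$ labels a $(d+1)$-bundle. By Lemma \ref{count} w.h.p.\ only $n^{o(1)}$ words do. Applying (\ref{fromcut}) to subsets of $C_w$ shows that each of them gives rise to at most $n^{o(1)}$ sets $X$.
\item $1\leq\tau\leq T$. Take $d+1$ disjoint paths in $\mathcal{P}_{\tau-1}$ and extend each one step backwards. This gives a bundle in $\mathcal{P}_\tau$. By (\ref{fromcut}) the bundle and $C$ determine $X$. Let its union have $\kappa\geq\max(\chi,0)$ components. Each component contains the state of some pair in $C$. So $\kappa\leq d$, and given the bundle there are at most $n^{d-\kappa+o(1)}$ choices for $C$. By Lemma \ref{count} the expected number of bundles is at most $n^{\chi+o(1)}$ for each $\chi\geq0$, and $o(1)$ for $\chi<0$. Summing over $\chi$ and $\tau$, we expect at most $n^{d+o(1)}$ sets $X$.
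\end{itemize}
Markov's inequality completes the proof.
\end{proof}

\subsection{The neighborhood of the start state}\label{start}
Suppose $\gamma>1$. By (\ref{pi}) we can fix $\ell$ with $k^\ell\pi_\ell>1$. Call a node of the Poisson tree an {\em heir} of $x$ if it is the only node reached from $x$ by some word of length $\ell$. Heirs form a supercritical branching process with bounded offspring, so $\theta>0$.

To {\em track heirs with cap $N$}, where $b\leq N\leq\lceil n^{1/4}\rceil$, we reveal $\Theta(\log n)$ generations of heirs (with a large enough constant), keeping at most $N$ members of each. By Hoeffding's inequality there is $c>0$ such that a generation of size $j$ is followed by one of size at least $\min(N,(1+c)j)$, except with probability $\exp(-cj)$. Starting from $M$ nodes we therefore end with $N$ nodes, except with probability $O(\exp(-cM))+o(1)$. Starting from one node we do so with probability bounded away from $0$. The expected number of nodes seen is $O(N\log n)$, so the coupling applies.

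\begin{lemma}\label{dichotomy}
If $\gamma\leq1$ then $\theta=0$. For every $\gamma$:
\begin{itemize}
\item[(a)] With probability $1-\theta-o(1)$ every word of length $2h$ has the row $\emptyset$ or $\Sigma^*$, and hence $I_L,I_{\overline{L}}=O(k^{2h})=n^{o(1)}$.
\item[(b)] With probability $\theta-o(1)$ an exploration that sees a set $U$ of at most $n^{1/3}$ states finds a set $R\subseteq U$ of $\lceil n^{1/4}\rceil$ unopened states $p$, each with $\delta(1,u)=\{p\}$ for some word $u$.
\end{itemize}
\end{lemma}
\begin{proof}
The words with $Z_u=1$ form a branching process if the parent of $u$ is its longest proper prefix of this kind. Let $m_t$ be the expected number of children of the empty word that have length $t$, and let $m(x)=\sum_tm_tx^t$. If $\gamma\leq1$ then by (\ref{pi}) $\sum_jm(x)^j=\sum_tk^t\pi_tx^t$ is finite for $0<x<1$. So $m(1)\leq1$, the process dies out, and $\theta=0$.

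Let $\mathcal{S}$ be the event that defines $\theta$. For (b) we may assume $\gamma>1$. Each word with $Z_u=1$ has a fixed positive chance that its generations of heirs grow unboundedly. By L\'evy's zero-one law, almost surely on $\mathcal{S}$ there is for every $M$ a level with $M$ such words. Reveal the tree up to the first such level and track heirs with cap $\lceil n^{1/4}\rceil$. Letting $M$ grow slowly with $n$ and using the coupling gives (b).

For (a) choose a real $\alpha$ with $r^\alpha<1/(4k)$. Put $\varphi(0)=0$ and $\varphi(j)=j^\alpha$ for $j\geq1$. As $j\to\infty$ the ratio $\E\,\varphi(\mathrm{Poisson}(rj))/\varphi(j)$ tends to $r^\alpha$, so it is at most $1/(4k)$ for all $j$ above some constant $M$. Each word with $1\leq Z_u\leq M$ has a chance bounded away from $0$ that $Z_{ua}=1$ for a given letter $a$. Outside $\mathcal{S}$ there are therefore almost surely only finitely many such words. Up to an arbitrarily small probability they are all shorter than some constant $D$.

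Sum $\varphi(Z_u)$ over those $u\in\Sigma^h$ whose prefixes of length at least $D$ all reach more than $M$ nodes. The expectation is $O(4^{-h})$, so w.h.p.\ the sum is at most $2^{-h}$. Thus outside $\mathcal{S}$, up to probability $o(1)$, all $u\in\Sigma^h$ satisfy $\varphi(Z_u)\leq2^{-h}$. The first $h$ levels have $n^{o(1)}$ nodes w.h.p., so this transfers to the NFA. If $r<1$ then $\alpha>0$, and all sets $\delta(1,u)$ with $u\in\Sigma^h$ are empty. If $r>1$ then $\alpha<0$, and each of them is empty or contains at least $2^{h/|\alpha|}\geq b$ unopened states. By Lemma \ref{cost}, w.h.p.\ each nonempty one contains an exploding state for every $z\in\Sigma^h$. Lemma \ref{persist} now yields (a).
\end{proof}

\subsection{The lower bounds}
In this subsection $\gamma>1$, and we condition on a successful exploration as in Lemma \ref{dichotomy}(b). We have to find far more sets than a tree-like exploration can reach, so we use second moments. Fix an integer $d\geq1$ with $\mu:=k\rho^d>1$. Let $s=\Theta(\log n)$, let $v$ be a given word of length $O(\log n)$, and put $t=s+|v|$.

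\begin{definition}
A {\em witness} consists of a word $w=uv$ with $|u|=s$ and a rooted tree of height $t$ whose nodes are at most $B$ distinct states. The root lies in $R$ and all other nodes lie outside $U$. There are exactly $d$ nodes at depth $t$, the {\em tips}, and the paths to them share only the root. The witness {\em occurs} if for each node $x$ at a depth $i<t$ the set of its children is $\delta(x,w_{i+1})$.
\end{definition}
For a given root and word at most one witness occurs, and its set of tips has the form $\delta(1,u')$. Witnesses without common states occur independently.

\begin{lemma}\label{first}
The expected number of occurring witnesses is $|R|\mu^s\rho^{d|v|}n^{o(1)}$. For $d=1$ this remains true if the tree must have a single node at one prescribed depth.
\end{lemma}
\begin{proof}
Fix the root and the word. For $j\leq B$ the probability that $\delta(x,a)$ consists of $j$ states not seen before is the Poisson probability of $j$ times $1+O((j+1)n^{-2/3})$. So up to a factor $1+o(1)$ we may compute in the Poisson tree. There the probability is $O(\pi_{t-1}^d)=O(\rho^{dt})$. Conversely, for small $\eta>0$ there are by (\ref{pi}) constants $\ell'$ and $M$ such that $Z_{\ell'}=1$ and $Z_0+\cdots+Z_{\ell'}\leq M$ with probability at least $(\rho-\eta)^{\ell'}$. Build each of the $d$ branches from such blocks and from $O(1)$ steps with exactly one child. The tree then has $O(\log n)\leq B$ nodes, the probability is $\Omega((\rho-\eta)^{dt})$, and we can arrange that no block straddles the prescribed depth. Now multiply by $|R|k^s$.
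\end{proof}

\begin{lemma}\label{second}
Condition on the occurrence of a witness $\Omega$. The expected number of other occurring witnesses is at most
\begin{itemize}
\item[(a)] $n^{o(1)}\mu^s(\rho^{d|v|}+|R|/n)$ for those that share a state with $\Omega$,
\item[(b)] $n^{o(1)}\mu^s|R|/n^d$ for those that have the same tips as $\Omega$.
\end{itemize}
\end{lemma}
\begin{proof}
For such a witness $\Omega'$ let $S$ be the subtree formed by the paths from its root to its tips and to one shared state. Together with its letters $S$ determines the root and the word, and hence $\Omega'$. So we count the trees $S$.

The states and transitions common to $S$ and $\Omega$ form a forest with $m\geq1$ components. Each component has at most $d+1$ leaves and is given by the positions of its top node and its leaves in the two trees. So there are $(\log n)^{O(m)}$ ways to choose the unlabeled tree $S$, this forest, and its place in $\Omega$. Fix such a choice. If $S$ has $e$ edges outside $\Omega$ then it has $e+1-m$ states outside $\Omega$. Each of these edges is present with probability at most $r/n$. None of these states at depth $\leq t-h$ may explode on the next $h$ letters, because $\Omega'$ has at most $B$ nodes. By Lemma \ref{cost} the expected number of trees $S$ for a given word is at most
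\[n^{o(1)}(qn)^{1-m}\rho^e.\]
If the two roots differ then the root of $S$ is one of the states outside $\Omega$ and must be chosen from $R$, which gives an additional factor $|R|/n$.

Suppose that a common transition is used at $\sigma$ of the first $s$ positions of the word of $\Omega'$. The letters at these positions are determined. Each of the other $s-\sigma$ positions allows $k$ letters and contributes at least $d$ to $e$. So the sum of $\rho^e$ over all possible words is at most $\mu^{s-\sigma}\leq\mu^s$. Up to a factor $n^{o(1)}(\log n)^{O(m)}$, the total for a given $m$ is thus at most
\[\mu^s|R|\,n^{-m}\ \text{ for different roots,}\qquad\mu^sn^{1-m}\ \text{ for equal roots.}\]

This proves (a) except for equal roots and $m=1$. In that case the common part is a subtree containing the root. As the two words differ within their first $s$ letters, it does not reach depth $s$. So the last $|v|$ positions contribute at least $d|v|$ more to $e$, as required.

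In (b) no component contains both the root of $S$ and a tip, as otherwise roots and words would agree. Consequently no component contains two tips. So $m\geq d$, and $m\geq d+1$ for equal roots.
\end{proof}

\begin{lemma}\label{lowcol}
W.h.p.\ $I_{\overline{L}}\geq n^{\gamma-o(1)}$.
\end{lemma}
\begin{proof}
Let $d=1$ and choose $s$ with $|R|\mu^s=\Theta(n)$. Fix $0<\eta<1/4$, a word $v$ of length $\lfloor(1-\eta)\log n/\log(1/\rho)\rfloor$, and $0\leq i<|v|$. Let $N$ count the occurring witnesses for which the tip is final, there is a single node at depth $s+i$, and no letter other than $v_{i+1}$ can be read from that node. By Lemma \ref{first} both $\E N$ and the expected number of all occurring witnesses are $n^{\eta+o(1)}$. The events counted by $N$ are independent for witnesses without common states, and the bound in Lemma \ref{second}(a) is $n^{o(1)}$. So the variance of $N$ is at most $n^{\eta+o(1)}$, and $\Pr[N=0]\leq n^{-\eta+o(1)}$.

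Hence w.h.p.\ at least half of the words $v$ of this length have $N>0$ for every $i$. Let $v$ be one of them, and let $v'$ be another word of the same length which first differs from $v$ at position $i+1$. The witness for $i$ provides a word $u'$ with $u'v\in L$ and $u'v'\notin L$. So there are at least $k^{|v|}/2=n^{(1-\eta)\gamma+o(1)}$ columns.
\end{proof}

\begin{lemma}\label{lowrow}
W.h.p.\ $I_L\geq n^{\lceil\gamma\rceil-1-o(1)}$.
\end{lemma}
\begin{proof}
Let $d=\lceil\gamma\rceil-1$, let $v$ be empty, and choose $s$ with $|R|\mu^s=\Theta(n^d)$. Fix $T$ as in Lemma \ref{cuts}, a letter $a$, and distinct words $y^1,\ldots,y^d$ of equal length. A {\em $j$-test} for a state $x$ is a word $z$ with prefix $y^j$ such that $|z|\geq T$, $\delta(x,z)\cap F\neq\emptyset$, and $\delta(x,za)=\emptyset$. A set of $d$ states is {\em testable} if it has the form $\delta(1,u)$ and can be listed as $x_1,\ldots,x_d$ such that each $x_j$ has a $j$-test and $\delta(x_i,y^j)=\emptyset$ for $i\neq j$.

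We first show that there are $n^{d-o(1)}$ testable sets. The tips $x_1<\cdots<x_d$ of an occurring witness are unopened. For each $j$ check that up to depth $|y^j|$ only a single path, labeled by $y^j$, leaves $x_j$. From its end track heirs with cap $b$ for at least $T$ generations, and look in the last generation for a final state without an $a$-transition. Give up if a state is met twice or more than $n^{1/3}$ states are seen. If this procedure succeeds for all $j$ then the set of tips is testable. In Poisson trees it succeeds with a probability $p_n$ bounded away from $0$. By the coupling the probability is $p_n+o(1)$ given that one witness occurs. Given that two witnesses without common states occur, it succeeds for both with probability $p_n^2+o(1)$.

Let $N$ count all occurring witnesses and $N'$ the successful ones. Then $\E N=n^{d+o(1)}$ and $\E N'=(p_n+o(1))\E N$. The bound in Lemma \ref{second}(a) is $n^{-1/4+o(1)}\E N$, so $N'$ has variance $o((\E N)^2)$, and w.h.p.\ $N'\geq n^{d-o(1)}$. By Lemma \ref{second}(b), w.h.p.\ at most $n^{d+o(1)}$ ordered pairs of occurring witnesses have the same tips. The Cauchy--Schwarz inequality gives $n^{d-o(1)}$ distinct testable sets.

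It remains to show that few of them define the same row. For every state $x'$ and every $j$ choose one $j$-test if there is any. Draw an arrow from $x'$ to each state that starts a thin path labeled by the first $T$ letters of a chosen test for $x'$. By Lemma \ref{cuts}(a) there are w.h.p.\ at most $n^{1+o(1)}$ arrows. (The lemma remains valid given that the initial exploration succeeds, as this has probability bounded away from $0$.)

Let $X$ and $X'=\{x'_1,\ldots,x'_d\}$ be testable sets with the same row, and let $z$ be the chosen $j$-test for $x'_j$. The row contains $z$ but not $za$. So some $x\in X$ starts a path labeled by $z$, and by Lemma \ref{persist} this path is thin. Hence every state of $X'$ has an arrow into $X$.

Fix $\eta>0$. At most $n^{1-\eta+o(1)}$ states receive more than $n^\eta$ arrows, and at most $n^{d-\eta+o(1)}$ sets of size $d$ contain such a state. Each of the remaining $n^{d-o(1)}$ testable sets shares its row with at most $(dn^\eta)^d$ testable sets. So $I_L\geq n^{d-d\eta-o(1)}$.
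\end{proof}

\noindent{\bf Proof of Theorem \ref{result}.} Subsection \ref{start} shows that $\theta>0$ iff $\gamma>1$, and Lemma \ref{dichotomy}(a) gives the degenerate case. For $\gamma>1$ the exploration of Lemma \ref{dichotomy}(b) succeeds with probability $\theta-o(1)$. Lemmas \ref{lowcol} and \ref{lowrow} then give the lower bounds, and Lemmas \ref{upcol} and \ref{uprow} the upper bounds.\hfill$\blacksquare$

\subsection{Comparison to other results: Table size and query complexity}\label{comp}
A table representing a minimal DFA needs one row per state. The variant of $L^*$ by Rivest and Schapire \cite{rivest} builds a table with $O(kI_L)$ rows, using at most $I_L$ equivalence queries and $O(kI_L^2+I_L\log|c_0|)$ membership queries, where $c_0$ is the longest counterexample. For the first steps of the two learners in \cite{kasprzik} we obtain the following.

\begin{corollary}
Let $\gamma>1$ be non-integral and $d=\lfloor\gamma\rfloor$. In the non-degenerate case, w.h.p.\ the minimal DFA for $L$ can be learned with $n^{d+o(1)}$ rows, at most $n^{d+o(1)}$ equivalence queries, and at most $n^{d+o(1)}(n^d+\log|c_0|)$ membership queries. Every table representing the minimal DFA for $\overline{L}$ has more rows by a factor of at least $n^{\gamma-d-o(1)}$.
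\end{corollary}
The asymmetry comes from the fact that there is one start state but a linear number of final states. Also note that for $r<1$ the proof of Lemma \ref{uprow} counts all sets $\delta(1,u)$. In that range the plain subset construction already achieves the exponent of the minimal DFA.

In the experiments of Tabakov and Vardi \cite{tv}, which use two letters and a fixed number of transitions, the minimal DFA is largest at densities around $1.25$. For $k=2$ and $r=1.25$ we have $\gamma\approx2.875$. So asymptotically the minimal DFA in our version of their model has only $n^{2+o(1)}$ states there. Arbitrarily large exponents occur closer to $1$, since $\gamma\sim\log k/|r-1|$ as $r\to1$.

Baburin and Cotterell \cite{baburin} prove a polynomial upper bound for random NFAs with $\Theta(n^2)$ transitions. Random DFAs have an index linear in $n$ \cite{berend}. Reversing them \cite{felice}, or adding a single transition \cite{carayol}, produces a super-polynomial blow-up, in the latter case with probability bounded away from $0$ for each polynomial. Carayol et al.\ \cite{carayol} also compare explorations of automata to Poisson branching processes, as we do. These models have essentially one transition per state and letter, which is the density at which our exponents diverge.

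\section{Conclusion}
For random NFAs of constant density $r\neq1$ the size of the table on which a two-step learner relies is given by an explicit exponent. This exponent is the same for two densities with the same value of $r\exp(-r)$, and it favors the language over its reversal.

Two cases are not settled here. If $\gamma\geq2$ is an integer we determine the exponent of $I_{\overline{L}}$, but we only locate that of $I_L$ between $\gamma-1$ and $\gamma$. The density $r=1$, where the thresholds accumulate, is outside the scope of our method, which relies on words of logarithmic length.

\end{document}
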